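# A Direct Proof of Convergence for Bi-level Group Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bi-level GDRO [Martinez Gil et al., 2024] trains a classifier against an adversary that reweights demographic groups. Its main theorem gives an additive and a multiplicative convergence guarantee. The published proof reduces the problem to a result on robust optimization, which in turn rests on regret bounds. We obtain both guarantees from a single telescoping sum, in a few lines and with no cited result. The multiplicative guarantee was stated for every learning rate $\eta>0$. We show that it is valid exactly for $\eta\le\eta_*\approx1.793$, and our proof gives the best possible factor at every $\eta$. We also give a short proof of the companion result that gradient descent on the tempered loss converges in direction to a weighted max-margin classifier. That proof needs no convexity, duality or regularization path.

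## 1 Introduction

Group distributionally robust optimization (GDRO) seeks a model whose error is small under every admissible mixture of demographic groups. Martinez Gil, Bertran and Sapiro [Martinez Gil et al., 2024] proposed a bi-level version. An adversary chooses the mixture by multiplicative weight updates (MWU) on held-out errors, and a learner answers with an approximate best response. Their main result, Theorem 3.3, states that the uniform distribution over the learner's answers is approximately minimax.

The existing proof has three layers. It first changes the game to remove the lower bounds on the group weights. It then applies Theorem 1 of [Chen et al., 2017]. That theorem treats its two guarantees separately and imports the regret analysis of MWU. The reduction also does not return the stated constants. The cited additive bound uses a different learning rate, and changing the game rescales the rate in the multiplicative factor.

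The source paper also shows that a learner with a tempered loss (TempLoss) responds to the group weights even at zero training error. This is its Proposition 3.9, whose proof relies on the asymptotic expansion of gradient descent in [Soudry et al., 2018].

**Main contributions.**

- We prove the convergence theorem directly for the constrained game. One first-order estimate yields both guarantees with their stated constants. The auxiliary game is not needed, nor is a separate second-order regret analysis such as Hoeffding's lemma.
- We determine exactly when the multiplicative guarantee holds. Our proof covers every learning rate for which it is true, and we give counterexamples for all other rates.
- We prove the weighted max-margin result by comparing the norm of the iterate with its component along the max-margin direction.

## 2 Problem Setting

Let $\mathcal G$ be a set of $m$ groups and $\mathcal F$ a family of classifiers. Fix the adversary's dataset, and let $\epsilon(f)\in[0,1]^{\mathcal G}$ be the vector of empirical group errors of $f$. Given lower bounds $\gamma_g\ge0$, put $s=1-\|\gamma\|_1$. The admissible priors are

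$$\mathcal Q_\gamma=\{\gamma+s\hat Q:\ \hat Q\text{ is a probability vector on }\mathcal G\}.$$

For classifiers $f^1,\dots,f^T$, we compare the worst-case error of their uniform mixture with the minimax value:

$$W=\max_{Q\in\mathcal Q_\gamma}\frac1T\sum_{t=1}^T\langle Q,\epsilon(f^t)\rangle,\qquad \mathrm{OPT}=\min_{f\in\mathcal F}\max_{Q\in\mathcal Q_\gamma}\langle Q,\epsilon(f)\rangle .$$

We assume $m\ge2$ and $s>0$, since otherwise the adversary has only one prior to choose from. Theorem 3.3 of [Martinez Gil et al., 2024] makes two claims about the output of Algorithm 1 below.

**P1. Additive guarantee.** For $\eta=s^{-1}\sqrt{2\log m/T}$,

$$W\le\alpha\,\mathrm{OPT}+\sqrt{\frac{2\log m}{T}}.\tag{1}$$

**P2. Multiplicative guarantee.** For $\eta>0$,

$$W\le\alpha(1+\eta)\,\mathrm{OPT}+\frac{\log m}{\eta T}.\tag{2}$$

## 3 Methodology

### 3.1 The minimax solver

**Definition 3.1.** An *$\alpha$-approximate oracle* $M$ returns, for each prior $Q$, a classifier satisfying

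$$\langle Q,\epsilon(M(Q))\rangle\le\alpha\min_{f\in\mathcal F}\langle Q,\epsilon(f)\rangle .$$

**Algorithm 1** [Martinez Gil et al., 2024]. For $t=1,\dots,T$, set

$$\hat Q^t_g\propto\exp\Big(\eta\sum_{j<t}\epsilon_g(f^j)\Big),\qquad Q^t=\gamma+s\hat Q^t,\qquad f^t=M(Q^t).$$

Output $f^1,\dots,f^T$.

The sum runs over the earlier rounds, as the text of the source paper specifies. Its displayed pseudocode has an index misprint.

### 3.2 Convergence

Define

$$c=c(\eta)=\frac{e^\eta-1}{\eta}=\sum_{k\ge0}\frac{\eta^k}{(k+1)!}.$$

The ratio $(c-1)/\eta$ increases from $1/2$ to infinity. Hence $c\le1+\eta$ exactly when $\eta\le\eta_*$, where $\eta_*\approx1.793$ is the positive solution of $e^\eta=1+\eta+\eta^2$.

**Theorem 3.2.** *For every $\eta>0$, Algorithm 1 with an $\alpha$-approximate oracle satisfies*

$$W\le c\,\alpha\,\mathrm{OPT}+\frac{s\log m}{\eta T}\tag{3}$$

*and*

$$W\le\alpha\,\mathrm{OPT}+\frac{s\eta}{2}+\frac{s\log m}{\eta T}.\tag{4}$$

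*In particular, Eq.(1) holds at its prescribed learning rate, and Eq.(2) holds for all $0<\eta\le\eta_*$.*

The reason is that a group's log-weight rises whenever its error exceeds $c$ times the current weighted error. It starts at $-\log m$ and can never pass $0$, which gives Eq.(3). Since errors are at most $1$, dropping the factor $c$ costs at most $1-1/c\le\eta/2$, which gives Eq.(4). Appendix A contains the complete proofs.

### 3.3 The range of learning rates

Eq.(2) cannot hold for every $\eta$. Take $m=100$, $\gamma=0$, $T=1$, $\alpha=1$ and $\eta=20$, with two classifiers. The first has error $1$ on one group and $0$ on the others. The second has error $0.02$ on every group, so $\mathrm{OPT}=0.02$. Under the uniform prior an exact oracle must return the first. Then $W=1$, while the right side of Eq.(2) is $0.42+(\log100)/20<0.66$.

In fact, the factor in Eq.(3) cannot be improved at any learning rate.

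**Proposition 3.3.** *For every $\eta>0$ and $\kappa<c(\eta)$, there is an instance with $\gamma=0$, and with $\alpha$ arbitrarily close to $1$, on which Algorithm 1 has*

$$W>\kappa\,\alpha\,\mathrm{OPT}+\frac{\log m}{\eta T}.$$

*Consequently, Eq.(2) holds for all instances if and only if $\eta\le\eta_*$.*

The proof of Theorem 3.2 does not use this proposition. The correction does not affect the experiments of the source paper, which use $\eta\le0.1$.

### 3.4 Weighted margins at zero training error

For a base loss $\ell$, a weight $q\in(0,1]$ and a parameter $\tau>0$, TempLoss is $L(u,q)=\ell(v_q(u))$, where

$$v_q(u)=\begin{cases}u,&u<0,\\ u/q-(1/q-1)\,ue^{-\tau u},&u\ge0.\end{cases}$$

**Assumption 3.4.** The loss $\ell$ is positive, and $\ell'$ is negative and Lipschitz. Moreover, $\limsup_{u\to-\infty}\ell'(u)<0$, and for some $a>0$ the product $-\ell'(u)e^{au}$ has a positive finite limit as $u\to\infty$.

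This follows from Assumption 3.7 of the source paper. As in [Soudry et al., 2018], we read monotonicity as $\ell'<0$ and separability as strict separability.

**Proposition 3.5.** *Let $(\phi(x_i),y_i)\in\mathbb R^d\times\{-1,1\}$, $i=1,\dots,n$, be strictly separable by a hyperplane through the origin. Let $q_i=Q_{g_i}\in(0,1]$ and $w_i>0$. Under Assumption 3.4, the objective*

$$R(\theta)=\sum_i w_i\,L\big(y_i\langle\theta,\phi(x_i)\rangle,q_i\big)$$

*has a $B$-Lipschitz gradient for some $B>0$. From any initial point, gradient descent with constant step size $0<\sigma<2/B$ satisfies*

$$\frac{\theta^t}{\|\theta^t\|}\to\frac{\hat\theta}{\|\hat\theta\|},\qquad \hat\theta=\arg\min\big\{\|\theta\|^2:\ y_i\langle\theta,\phi(x_i)\rangle\ge q_i\ \text{for all }i\big\}.$$

*If $\ell'$ is bounded, as it is for cross-entropy, the conclusion holds for every $\sigma>0$.*

Taking $w_i$ to be the importance weights gives Proposition 3.9 of the source paper. The proof shows that each step increases $\|\theta^t\|$ by at most $1+O(1/\|\theta^t\|)$ times its progress in the direction of $\hat\theta$.

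## 4 Related Work

MWU goes back to [Littlestone and Warmuth, 1994] and [Freund and Schapire, 1997]. The estimate in Eq.(5) below is the classical first-order bound for Hedge with gains [Auer et al., 1995], which we prove in place. Using bounded payoffs to pass from a multiplicative to an additive bound is also a known idea; see Corollary 2.1 of [Hartline, 2026]. The version there gives $2\sqrt{\log m/T}$, which is too weak for Eq.(1). Keeping the exact factor $c$ lets one estimate deliver both P1 and P2, including the lower bounds $\gamma$.

The closest results for approximate oracles are [Young, 1995] and [Chen et al., 2017]. Young analyzes a linearized update. He derives the additive guarantee from the proof of Hoeffding's bound, and the multiplicative one from a second invariant based on Raghavan's bound. Chen et al. use the exponential update and a no-regret reduction. They also state their multiplicative bound without restricting $\eta$, and the example in Section 3.3 applies to that statement as well.

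Convergence of gradient descent to the max-margin direction is due to [Soudry et al., 2018]. Weighted margins for other tempered losses appear in [Kini et al., 2021] and [Lu et al., 2022]. The simplest earlier route that we know is [Ji et al., 2020], from which we take the perceptron-style comparison of norm and projection and the final summation. That work obtains the comparison from convexity, convergence of the risk and the limit of the regularization path. TempLoss need not be convex, and we replace these three ingredients with the inequality $ye^{-y}\le1$. A related use of this inequality appears in [Ji and Telgarsky, 2019], under a spanning assumption on the support vectors.

## 5 Conclusions and Limitations

Both convergence guarantees of Bi-level GDRO follow from one telescoping sum, which also gives the optimal multiplicative factor. The ingredients are classical. The simplification is that a single elementary estimate replaces the reduction and the two separate analyses. The weighted max-margin property of TempLoss has a similarly direct proof, although it gives only the limiting direction and not the finer expansion of [Soudry et al., 2018].

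Like the original theorem, Theorem 3.2 concerns the empirical error of the mixture, and it gives no guarantee for the last classifier alone. We do not revisit the generalization bounds of the source paper.

## A Proofs

### A.1 Proof of Theorem 3.2

Write $\epsilon^t=\epsilon(f^t)$, and set

$$E=\max_g\frac1T\sum_t\epsilon^t_g,\qquad \mu=\frac1T\sum_t\langle\hat Q^t,\epsilon^t\rangle,\qquad b=\frac1T\sum_t\langle\gamma,\epsilon^t\rangle .$$

By definition, $W=sE+b$. Since $Q^t\in\mathcal Q_\gamma$, the oracle gives $\langle Q^t,\epsilon^t\rangle\le\alpha\,\mathrm{OPT}$ in every round, so $s\mu+b\le\alpha\,\mathrm{OPT}$.

Define $\hat Q^{T+1}$ by the same update rule. Using $\log z\le z-1$, and $e^{\eta x}-1\le c\eta x$ for $x\in[0,1]$ (convexity), we get

$$\log\frac{\hat Q^{t+1}_g}{\hat Q^t_g}=\eta\epsilon^t_g-\log\sum_h\hat Q^t_h\,e^{\eta\epsilon^t_h}\ \ge\ \eta\epsilon^t_g-c\eta\,\langle\hat Q^t,\epsilon^t\rangle .$$

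Summed over $t=1,\dots,T$, the left side equals $\log(m\hat Q^{T+1}_g)\le\log m$. Hence

$$E\le c\mu+\frac{\log m}{\eta T}.\tag{5}$$

Multiplying Eq.(5) by $s$ and adding $b\le cb$ gives Eq.(3). This implies Eq.(2) whenever $c\le1+\eta$.

Comparing power series term by term gives $c-1\le c\eta/2$. Since $E\le1\le c$, dividing Eq.(5) by $c$ yields

$$E-\frac\eta2\ \le\ \frac Ec\ \le\ \mu+\frac{\log m}{\eta T}.$$

Multiplying by $s$ and adding $b$ gives Eq.(4). At $\eta=s^{-1}\sqrt{2\log m/T}$, its last two terms sum to $\frac{1+s^2}{2}\sqrt{2\log m/T}$, which proves Eq.(1). ∎

### A.2 Proof of Proposition 3.3

Any finite table of rational errors in $[0,1]$ is realized by some dataset and classifiers, so it suffices to specify the errors. Choose a rational $p\in(0,1)$ such that $\zeta=1+(e^\eta-1)p$ satisfies $\log\zeta>\kappa\eta p$. This is possible because $(\log\zeta)/(\eta p)\to c$ as $p\to0$.

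For large $T$, take groups $0,1,\dots,N$ with $N=\lceil T^3(e^\eta/\zeta)^T\rceil$, and let $\mathcal F=\{f^\circ,f^1,\dots,f^T\}$. The classifier $f^\circ$ has error $p$ on every group. Each $f^t$ has error $1$ on group $0$. All remaining errors are independent Bernoulli($p$) variables. Thus $\mathrm{OPT}=p$. Put

$$\omega^t_g=\frac{\exp\big(\eta\sum_{j<t}\epsilon_g(f^j)\big)}{N\zeta^{t-1}}\le T^{-3}.$$

The sum $\sum_{g\ge1}\omega^t_g$ has mean $1$. The sum $\sum_{g\ge1}\omega^t_g\epsilon_g(f^j)$ has mean $p$ if $j\ge t$, and mean $pe^\eta/\zeta\in[p,1]$ if $j<t$.

Each of these $T(T+1)$ sums has independent terms in $[0,T^{-3}]$ and mean at most $1$, so its variance is at most $T^{-3}$. By Chebyshev's inequality, the probability that any of them deviates from its mean by more than $T^{-1/4}$ is at most $T(T+1)T^{-5/2}<1$. Fix an outcome with no such deviation.

Let $Q^t$ be $\omega^t$ normalized to a probability vector. As $T\to\infty$, uniformly in $t$,

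$$\langle Q^t,\epsilon(f^t)\rangle=p+o(1),\qquad \min_{f\in\mathcal F}\langle Q^t,\epsilon(f)\rangle\ge p-o(1).$$

The first quantity is less than $1$, so $Q^t_0$ strictly increases with $t$ and the priors $Q^t$ are distinct. Set $M(Q^t)=f^t$, and let $M$ return an exact minimizer at every other prior. This is an $\alpha$-approximate oracle with $\alpha=1+o(1)$.

By induction, Algorithm 1 outputs $f^1,\dots,f^T$, so $W=1$. On the other hand,

$$\kappa\,\alpha\,\mathrm{OPT}+\frac{\log(N+1)}{\eta T}\ \longrightarrow\ \kappa p+1-\frac{\log\zeta}{\eta}<1 .$$

For $\eta>\eta_*$ we may take $\kappa=1+\eta$. Together with Theorem 3.2, this proves the last assertion. ∎

### A.3 Proof of Proposition 3.5

**Form of the steps.** On $[0,\infty)$, the function $-\ell'(u)e^{au}$ lies between two positive constants. On $(-\infty,0]$, the function $-\ell'$ is bounded away from zero. For $u\ge0$,

$$v_q'(u)=\frac1q-\Big(\frac1q-1\Big)(1-\tau u)e^{-\tau u}\in[1,2/q],$$

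and both $v_q''(u)$ and $v_q(u)-u/q$ are bounded.

Put $z_i=a\,y_i\phi(x_i)/q_i$ and $u^t_i=\langle\theta^t,z_i\rangle$. By the chain rule, a gradient step has the form $\Delta^t=\theta^{t+1}-\theta^t=\sum_i\lambda^t_iz_i$, where for some constants $k,K>0$,

$$\lambda^t_i\ge k\,e^{-\max(u^t_i,0)},\qquad\text{and}\qquad \lambda^t_i\le K e^{-u^t_i}\ \text{ if }u^t_i\ge0.\tag{6}$$

The derivative $\partial_uL=(\ell'\circ v_q)\,v_q'$ equals $\ell'$ on $u\le0$, and it is a product of bounded Lipschitz functions on $u\ge0$. The two pieces agree at $0$, so $\nabla R$ is $B$-Lipschitz for some $B$. For $\sigma<2/B$, the resulting inequality

$$0\le R(\theta^{t+1})\le R(\theta^t)-(1/\sigma-B/2)\|\Delta^t\|^2$$

shows that the steps are bounded. If $\ell'$ is bounded, they are bounded for every $\sigma$. The rest of the proof uses only Eq.(6) and bounded steps.

**Norm against projection.** Let

$$\rho=\frac{a}{\|\hat\theta\|},\qquad r_t=\|\theta^t\|,\qquad h_t=\frac{\langle\theta^t,\hat\theta\rangle}{\|\hat\theta\|}\le r_t,\qquad \Lambda_t=\sum_i\lambda^t_i .$$

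We have $\langle\hat\theta,z_i\rangle\ge a$ for every $i$. Also, some $i$ has $u^t_i\le\rho r_t$, since otherwise $a\theta^t/\min_iu^t_i$ would be feasible and shorter than $\hat\theta$. These two facts give

$$h_{t+1}-h_t\ge\rho\Lambda_t,\qquad \Lambda_t\ge ke^{-\rho r_t}.\tag{7}$$

It follows that $h_t\to\infty$. Otherwise $\sum_t\Lambda_t$ would be finite, so $r_t$ would be bounded, and Eq.(7) would keep $\Lambda_t$ away from zero, a contradiction.

Next, every $i$ satisfies

$$\lambda^t_i\,(u^t_i-\rho r_t)\le Ke^{-\rho r_t}\le\frac Kk\,\Lambda_t .$$

The first inequality is trivial if $u^t_i\le\rho r_t$. Otherwise it follows from Eq.(6) and $ye^{-y}\le1$ with $y=u_i^t-\rho r_t$. Summing over $i$ gives $\langle\Delta^t,\theta^t\rangle\le(\rho r_t+nK/k)\Lambda_t$.

Since $\|\Delta^t\|$ is both bounded and $O(\Lambda_t)$, we also have $\|\Delta^t\|^2=O(\Lambda_t)$. Therefore, for a constant $C>0$,

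$$2r_t(r_{t+1}-r_t)\le r_{t+1}^2-r_t^2\le2(r_t+C)\,\rho\Lambda_t\le2(r_t+C)(h_{t+1}-h_t).$$

As $r_t\ge h_t\to\infty$, for each $\delta>0$ we eventually have $r_{t+1}-r_t\le(1+\delta)(h_{t+1}-h_t)$. Summing gives $h_t\le r_t\le(1+\delta)h_t+O_\delta(1)$. Hence $h_t/r_t$, the cosine of the angle between $\theta^t$ and $\hat\theta$, tends to $1$. ∎
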